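# A Weyl Law for ℓ₁-regularized Quantile Regression with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression with Gaussian kernels and an ℓ₁ penalty has been observed to match the accuracy of the RKHS-based scheme while using few of the $m$ sample points as centres. We determine how many centres it uses, where they lie, and which function they form. Let the width $\sigma$ and the regularization parameter $\lambda$ decay polynomially, without oversmoothing. For a continuous Sobolev target that is nonzero almost everywhere on a convex body $X\subset\mathbb R^n$, the number of nonzero coefficients is asymptotic to

$$\frac{|X|}{\Gamma(1+n/2)}\left(\frac1{4\pi\sigma^2}\,\log\frac{\sigma^n}{m\min\{\lambda,1/m\}^2}\right)^{n/2}.$$

This limit does not involve the quantile level, the noise or the input density, and it has a phase transition at $\lambda=1/m$. The centres equidistribute with respect to Lebesgue measure. For small enough $\lambda$, the distance between the ℓ₁ estimator and a matched RKHS estimator is negligible compared with the error of either, and we compute that error exactly.

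**Key words and phrases.** Learning theory, Quantile regression, ℓ₁-regularization, Gaussian kernels, Sparsity, Weyl law

**AMS Subject Classification Numbers:** 68T05, 62G08, 62G20

## 1 Introduction

Let $X\subset\mathbb R^n$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a probability measure $\rho$ on $X\times\mathbb R$. Fix $\tau\in(0,1)$ and write $f_\rho(x)$ for the conditional $\tau$-quantile of $y$ given $x$. We use the pinball loss $L_\tau(t)=\max\{(1-\tau)t,-\tau t\}$ and the Gaussian kernel $K^\sigma(x,x')=\exp\{-|x-x'|^2/2\sigma^2\}$, whose reproducing kernel Hilbert space (RKHS) is $(\mathscr H_\sigma,\|\cdot\|_\sigma)$. For $a\in\mathbb R^m$ put $f_a=\sum_ja_jK^\sigma(\cdot,x_j)$.

The ℓ₁-regularized estimator is $f_{\mathbf z}=f_{a^{\mathbf z}}$, where

$$a^{\mathbf z}=\arg\min_{a\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^mL_\tau(f_a(x_i)-y_i)+\lambda\|a\|_1\Big\}.\tag{1.1}$$

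Its RKHS counterpart, studied in [3, 20], is

$$\tilde f_{\mathbf z}=\arg\min_{f\in\mathscr H_\sigma}\Big\{\frac1m\sum_{i=1}^mL_\tau(f(x_i)-y_i)+\gamma\|f\|_\sigma^2\Big\}.\tag{1.2}$$

Shi, Huang, Tian and Suykens [15] studied (1.1) as a sparse substitute for (1.2). They proved upper bounds on its error that nearly match those known for (1.2). In their experiments with $m=200$ the two schemes were about equally accurate, but (1.1) kept on average between 11 and 46 centres and (1.2) kept all 200. Their theorems do not address the number of centres. Also, matching upper bounds do not show that two estimators are close, or even that their errors are comparable.

Related work on sparsity has concentrated on upper bounds. For least squares with an $\ell_q$ penalty, $0<q<1$, it is shown in [14] that the fraction of nonzero coefficients decays polynomially. The bounds of [2] for linear quantile regression need eigenvalue conditions that nearly collinear Gaussian features violate. A constrained version of (1.1) is considered in [21]. The nonparametric maximum likelihood estimator of a Gaussian mixture has at most logarithmically many atoms in one dimension [13], and polylogarithmic bounds in every dimension were recently obtained in [4, 6]. None of these results gives a limit for the number of selected terms or for their locations.

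Sharp descriptions of Gaussian kernel estimators are available for quadratic loss and quadratic penalty, where the estimator is linear in the data. Lin and Brown [11] computed the asymptotic risk in the periodic white noise model. Sollich and Williams [16] observed that the equivalent kernel is close to an ideal low-pass filter. Minimax rates for spectral algorithms are given in [10]. These arguments do not apply to (1.1), in which neither the loss nor the penalty has any curvature.

We prove that the linear program (1.1) also acts as an ideal low-pass filter, and that it uses asymptotically one centre for each degree of freedom of that filter. Its sparsity is therefore a volume in phase space, as in Weyl's law for eigenvalues.

Section 2 states the results. Section 3 reduces the count to a correlation with the noise and gives an error decomposition. Section 4 estimates the terms of the decomposition and proves the theorems. Section 5 lists open questions, and the Appendix contains the proofs of four lemmas.

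## 2 Main Results

Write $\varepsilon=y-f_\rho(x)$, and let $|\cdot|$ denote volume or cardinality. We assume the following throughout.

**(A1)** $X$ is a convex body, and the marginal $\rho_X$ has a continuous positive density $p$ on $X$.

**(A2)** Given $x$, the variable $\varepsilon$ has a density $\varphi(\cdot|x)\le C_0$ with $|\varphi(t|x)-\varphi(0|x)|\le C_0|t|$. The function $\varphi_0(x)=\varphi(0|x)$ is continuous and positive on $X$. Also $\mathbb E|y|^{c_0}<\infty$ for some $c_0>0$.

**(A3)** $f_\rho$ is bounded and is the restriction of a function in $H^s(\mathbb R^n)$ for some $s>0$.

Both Gaussian and Cauchy noise are allowed. Set

$$h=\frac{\sigma}{\sqrt{\log m}},\qquad N=h^{-n},\qquad\delta=\sqrt{N/m}.$$

The parameters are deterministic and satisfy

$$\sigma=m^{-\alpha+o(1)},\quad\lambda=m^{-\beta+o(1)},\quad0<\alpha<\frac1n,\quad\beta>\frac{1+n\alpha}2,\quad h=O\big(m^{-\frac1{2s+n}}\big).\tag{2.1}$$

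The last condition is equivalent to $h^s=O(\delta)$, and it excludes oversmoothing. For $\sigma=m^{-\alpha}$ with $\frac1{2s+n}\le\alpha<\frac1n$, condition (2.1) covers the whole range $\beta>(n+s)\alpha$ considered in [15]. Define

$$\theta_0=\beta-\frac{1+n\alpha}2,\qquad\theta_1=\frac{1-n\alpha}2,\qquad W(\theta)=\frac{(\theta/2\pi)^{n/2}}{\Gamma(1+n/2)}.$$

Both exponents are positive, and $\theta_0>\theta_1$ exactly when $\beta>1$. The selected centres and the interpolated observations are indexed by

$$S=\{j:a_j^{\mathbf z}\ne0\},\qquad I=\{i:f_{\mathbf z}(x_i)=y_i\}.$$

**Theorem 1.** *Assume (A1)–(A3) and (2.1). If $\beta\le1$, assume also that $f_\rho$ is continuous and that the boundary of its zero set has volume zero. Put*

$$\theta(x)=\begin{cases}\max\{\theta_0,\theta_1\}&\text{if }f_\rho(x)\ne0,\\ \theta_0&\text{if }f_\rho(x)=0.\end{cases}$$

*Then the solution of (1.1) is almost surely unique, and for every continuous function $\chi$ on $X$,*

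$$\frac1N\sum_{j\in S}\chi(x_j)\longrightarrow\int_X\chi(x)\,W(\theta(x))\,dx\quad\text{in probability}.\tag{2.2}$$

*The same holds with $I$ in place of $S$.*

With $\chi=1$, the theorem says that $|S|$ is asymptotic to

$$(2\pi)^{-n}\,\big|\{(x,\omega)\in X\times\mathbb R^n:\exp(-\sigma^2|\omega|^2/2)\ge m^{-\theta(x)}\}\big|.$$

When $f_\rho\neq0$ almost everywhere, this gives the formula in the abstract. The centres are then asymptotically uniform on $X$, although they are chosen from a sample with density $p$.

For such targets there is also a plateau. On the whole range $\frac{1+n\alpha}2<\beta\le1$, changing $\lambda$ by a power of $m$ does not change the leading term of $|S|$. In this range the resolution is limited by the cost of changing the signs of the coefficients.

To describe the estimator itself, let $\Psi^\theta$ be the function whose Fourier transform $\int\Psi^\theta(x)\exp(-i\omega\cdot x)\,dx$ is the indicator of $\{|\omega|^2\le2\theta\}$. Then $\|\Psi^\theta\|_2^2=W(\theta)$. Write $\Psi_h=h^{-n}\Psi(\cdot/h)$ and $\xi=\tau-\mathbf 1\{\varepsilon<0\}$. As in [15], errors are measured after applying the projection $\pi_B$ onto $[-B,B]$. The excess generalization error is $\mathcal R(f)=\mathbb E[L_\tau(f(x)-y)-L_\tau(f_\rho(x)-y)]$.

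**Theorem 2.** *Assume (A1)–(A3), (2.1) and $\beta>\frac{3-n\alpha}2$. Let $\gamma=\lambda\sqrt{m\sigma^n}$ and $B>\sup_X|f_\rho|$. Then both $f=f_{\mathbf z}$ and $f=\tilde f_{\mathbf z}$ satisfy*

$$\Big\|\pi_B(f)-f_\rho-\frac1{m\,p\,\varphi_0}\sum_{i=1}^m\xi_i\Psi_h^{\theta_0}(\cdot-x_i)\Big\|_{L^2_{\rho_X}}=o_P(\delta),\tag{2.3}$$

*and, in probability,*

$$\frac{\|\pi_B(f)-f_\rho\|_{L^2_{\rho_X}}^2}{\delta^2}\to\tau(1-\tau)W(\theta_0)\int_X\frac{dx}{\varphi_0^2},\qquad\frac{\mathcal R(\pi_B(f))}{\delta^2}\to\frac{\tau(1-\tau)}2W(\theta_0)\int_X\frac{dx}{\varphi_0}.\tag{2.4}$$

*In particular,*

$$\frac{\|\pi_B(f_{\mathbf z})-\pi_B(\tilde f_{\mathbf z})\|_{L^2_{\rho_X}}}{\|\pi_B(\tilde f_{\mathbf z})-f_\rho\|_{L^2_{\rho_X}}}\longrightarrow0\quad\text{in probability}.$$

*Almost surely, all $m$ coefficients of $\tilde f_{\mathbf z}$ are nonzero.*

Thus the two schemes compute the same random function to first order. One uses $m$ kernels and the other about $|X|W(\theta_0)N$. We illustrate this with the Gaussian noise example of [15, Proposition 1].

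**Proposition 1.** *Assume (A1) and (A3), let $\tau=\frac12$, and let $\rho(\cdot|x)$ be normal with mean $f_\rho(x)$ and continuous positive variance $\varsigma^2(x)$. Consider the two tunings*

1. $\sigma=m^{-\frac1{n+s}}$ *and* $\lambda=m^{-\frac{n+2s}{n+s}}$, *for which* $N=m^{\frac n{n+s}}(\log m)^{n/2}$ *and* $\theta_0=\frac{3s}{2(n+s)}$;
2. $\sigma=m^{-\frac1{2s+n}}\sqrt{\log m}$ *and* $\lambda=m^{-3/2}$, *for which* $N=m^{\frac n{2s+n}}$ *and* $\theta_0=\frac{4s+n}{4s+2n}$.

*For both, and for $B>\sup_X|f_\rho|$,*

$$|S|=(1+o_P(1))\,|X|\,W(\theta_0)N,\qquad\|\pi_B(f_{\mathbf z})-f_\rho\|^2_{L^2_{\rho_X}}=(1+o_P(1))\,\frac{\pi W(\theta_0)N}{2m}\int_X\varsigma^2dx.$$

The first tuning is that of [15, (2.9)], so the exponent obtained there is exact for those parameters. The second gives an error of the minimax order $m^{-2s/(2s+n)}$ [17].

**Remark 1.** These are first-order limits for a fixed $\rho$. The proofs give no rate of convergence, so the formulas should not be read as numerical predictions for small samples.

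## 3 Framework of Asymptotic Analysis

Let $F(\cdot|x)$ be the conditional distribution function of $\varepsilon$, and let $\mathbb E_m$ denote the sample mean. Put

$$\Phi_f(x)=F(f(x)-f_\rho(x)\,|\,x)-\tau.$$

A *score* for $f$ is a function $u(x,y)$ with $\tau-\mathbf 1\{y\le f(x)\}\le u\le\tau-\mathbf 1\{y<f(x)\}$. Every score satisfies

$$\mathbb E[u-\xi\,|\,x]=-\Phi_f(x),\qquad\mathbb E\big[|u-\xi|\,\big|\,x\big]=|\Phi_f(x)|.$$

The variable $\xi$ is independent of $x$, with mean $0$ and variance $\tau(1-\tau)$.

The optimality conditions for (1.1) provide a score $u$ for $f_{\mathbf z}$ such that

$$|\mathbb E_m[uK^\sigma(\cdot,x_j)]|\le\lambda,\qquad a_j^{\mathbf z}\,\mathbb E_m[uK^\sigma(\cdot,x_j)]=\lambda|a_j^{\mathbf z}|\qquad(1\le j\le m).\tag{3.1}$$

Those for (1.2) provide a score $u$ for $\tilde f_{\mathbf z}$ such that

$$\tilde f_{\mathbf z}=\frac1{2\gamma m}\sum_iu_iK^\sigma(\cdot,x_i).\tag{3.2}$$

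The first step is to count interpolated observations instead of centres. The exact-fit property of regression quantiles goes back to [8], and its connection with degrees of freedom is developed in [9]. We need the following form, proved in the Appendix.

**Lemma 1.** *Let $m\ge2$. For almost every $\mathbf x=(x_i)$, problem (1.1) has a unique solution for every $\mathbf y=(y_i)$, and this solution is Lipschitz in $\mathbf y$. For $\mathbf y$ outside finitely many hyperplanes, $|S|=|I|$, both sets are locally constant, and $f_{\mathbf z}$ depends locally only on $(y_i)_{i\in I}$.*

The next identity holds for every sample size. It is a second-order Stein formula in the spirit of [1]. For (1.1) the cross terms vanish exactly, and the noise density does not appear in the weights.

**Proposition 2.** *Let $\Lambda(t)=\min\{(1-\tau)t,\tau(1-t)\}$, $\zeta_i=F(\varepsilon_i|x_i)$ and*

$$D_i=\Lambda(\zeta_i)\mathbf 1\{i\in I\}-\xi_i\Phi_{f_{\mathbf z}}(x_i).$$

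*Then $\mathbb E[D_i|\mathbf x]=0$, and $\mathbb E[D_iD_j|\mathbf x]=0$ for $i\ne j$.*

*Proof.* Fix $\mathbf x$ as in Lemma 1 and write $\partial_i=\partial/\partial y_i$. For $\psi\in C_c^\infty(0,1)$, the function $V_i(\mathbf y)=\psi(\zeta_i)\Phi_{f_{\mathbf z}}(x_i)$ is Lipschitz and vanishes when $|y_i|$ is large. If $i\in I$, then locally $V_i=\psi(\zeta_i)(\zeta_i-\tau)$. If $i\notin I$, then $f_{\mathbf z}$ is locally independent of $y_i$. Hence, almost everywhere,

$$\partial_iV_i=\varphi(\varepsilon_i|x_i)D_i^\psi,\qquad D_i^\psi:=\psi(\zeta_i)\mathbf 1\{i\in I\}+\psi'(\zeta_i)\Phi_{f_{\mathbf z}}(x_i).$$

Integrating in $y_i$ gives $\mathbb E[D_i^\psi|\mathbf x]=0$.

For $i\ne j$, freeze the other coordinates. The form $V_i\,dV_j$ has compact support in the $(y_i,y_j)$-plane, so mollification and Stokes' theorem give

$$\iint\partial_iV_i\,\partial_jV_j\,dy_idy_j=\iint\partial_jV_i\,\partial_iV_j\,dy_idy_j.$$

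The integrand on the right vanishes almost everywhere, because $\partial_jV_i=0$ if $i\in I$ and $\partial_iV_j=0$ if $i\notin I$. Thus $\mathbb E[D_i^\psi D_j^\psi|\mathbf x]=0$.

Finally let $\psi\to\Lambda$ in $H_0^1(0,1)$. Since $\zeta_i$ is uniform and $\Lambda'(\zeta_i)=-\xi_i$ almost surely, $D_i^\psi\to D_i$ in mean square. □

It remains to find the correlation between $f_{\mathbf z}$ and the noise. We do this locally, because the cut-off frequency can vary with $x$, and because for small $\beta$ we have no control of the bias near $\partial X$.

From now on $m$ is large. The letters $c,C$ denote positive constants that may change from line to line. We write $s_m\prec t_m$ if $s_m\le m^{o(1)}t_m$ with a deterministic factor. A quantity is *negligible* if it is $O(m^{-R})$ for every $R$.

Let $\kappa=(2\pi\sigma^2)^{n/2}$ and $G=K^\sigma(\cdot,0)/\kappa$. We regard $\mathscr H_\sigma$ as a space on $\mathbb R^n$, with $\|f\|_\sigma^2=(2\pi)^{-n}\int|\hat f|^2/(\kappa\hat G)$. The scales are related by

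$$\hat G(\omega)=m^{-|h\omega|^2/2},\quad\delta=m^{-\theta_1+o(1)},\quad\frac\lambda\kappa=\delta m^{-\theta_0+o(1)},\quad\frac\gamma\kappa=m^{-\theta_0+o(1)}.\tag{3.3}$$

We treat five cases together. Each specifies an estimator $f$, a set $U$ and an exponent $\theta$. A *ball* means an open ball whose closure lies in the interior of $X$.

| Case | $f$ | $U$ | Hypothesis | $\theta$ |
|---|---|---|---|---|
| 1 | $f_{\mathbf z}$ | ball | $\theta_0>\theta_1$ | $\theta_0$ |
| 2 | $f_{\mathbf z}$ | ball | $f_\rho=0$ on $U$ | $\theta_0$ |
| 3 | $f_{\mathbf z}$ | ball | $\theta_0\le\theta_1$; $f_\rho$ is continuous on $X$ and has no zero in $\overline U$ | $\theta_1$ |
| 4 | $f_{\mathbf z}$ | $X$ | $\theta_0>2\theta_1$ | $\theta_0$ |
| 5 | $\tilde f_{\mathbf z}$ | $X$ | $\theta_0>2\theta_1$ | $\theta_0$ |

The condition $\theta_0>2\theta_1$ is the same as $\beta>\frac{3-n\alpha}2$. In Case 3 we take $f_\rho>0$ on $\overline U$; the other sign follows on replacing $(y,\tau)$ by $(-y,1-\tau)$. A *cut-off* is a nonzero $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ in Cases 1–3, and is $\chi\equiv1$ in Cases 4 and 5.

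**Lemma 2.** *In each case there is a deterministic $f_0\in\mathscr H_\sigma$ such that $b=f_0-f_\rho$ satisfies $\|b\|_{L^2(U)}=o(\delta)$. In Cases 1–4, $f_0=G*\mu_0$ with $\mu_0$ supported in $X$. Moreover:*

- *In Cases 1, 2 and 4, $\|\mu_0\|_1\le\delta m^{\theta_0-c}$.*
- *In Case 3, $\mu_0=\mu_0'+\mu_0''$, where $\|\mu_0'\|_1\le C$, $c\le\mu_0'\le C$ on $U$, and $\|\mu_0''\|_1\le\delta m^{\theta_0-c}$.*
- *In Case 5, $\gamma\|f_0\|_\sigma^2\le\delta^2m^{-c}$.*

*Proof.* In Case 2 take $f_0=0$. Otherwise fix a small $\iota>0$, and let $g_0$ be the part of the Sobolev extension of $f_\rho$ with frequencies $|\omega|\le\iota/h$. Then $\|g_0-f_\rho\|_2=o(h^s)=o(\delta)$. Also $g_0=G*\mu$ with

$$\|\mu\|_2\le Cm^{\iota^2/2},\qquad\kappa\|g_0\|_\sigma^2\le Cm^{\iota^2/2}.$$

By (3.3), $f_0=g_0$ works in Case 5. In Cases 1 and 3 take $\mu_0=\mu\mathbf 1_X$. This changes $g_0$ negligibly on $U$, and it settles Case 1.

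In Case 3, let $\psi\in C_c^\infty(\mathbb R^n)$ be even and equal to $1$ near $0$. Define $\mu'$ by $\widehat{\mu'}(\omega)=\psi(\sigma\omega)\hat f_\rho(\omega)/\hat G(\omega)$. Then $\mu'$ is the convolution of $f_\rho$ with the dilation to scale $\sigma$ of a fixed Schwartz function of integral $1$. It is therefore bounded in $L^2$ and converges to $f_\rho$ uniformly on $U$. The spectrum of $\mu-\mu'$ lies in $c/\sigma\le|\omega|\le\iota/h$, so

$$\|\mu-\mu'\|_2\le Cm^{\iota^2/2}\sigma^s\prec m^{\iota^2/2}\delta.$$

Take $\mu_0'=\mu'\mathbf 1_X$.

In Case 4 we use a population form of the stepping stone of [19, 15]. Let $J:\mathscr H_\sigma\to L^2(X)$ be restriction, so that $J^*w=G*(\kappa w\mathbf 1_X)$. For $t>0$, the function $w=(JJ^*+t)^{-1}Jg_0$ satisfies

$$\|w\|_2\le\frac{\|g_0\|_\sigma}{2\sqrt t},\qquad Jg_0-JJ^*w=tw.$$

We may assume $g_0\ne0$. Choose $\sqrt t=\delta m^{-\iota}/\|g_0\|_\sigma$ and $\mu_0=\kappa w\mathbf 1_X$. Then $\|f_0-g_0\|_{L^2(X)}\le\delta m^{-\iota}$ and $\|\mu_0\|_1\le Cm^{\iota+\iota^2/2}/\delta$. Since $\theta_0>2\theta_1$, the last bound is at most $\delta m^{\theta_0-c}$ for small $\iota$. □

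To localize (3.1) we cut off the coefficients, much as one cuts off a test function in Caccioppoli's inequality. Write $\chi_j=\chi(x_j)$ and

$$T_\chi f_a=\sum_j\chi_ja_jK^\sigma(\cdot,x_j).$$

**Proposition 3.** *Let $\chi$ be a cut-off, $v\in\mathscr H_\sigma$, $a\in\mathbb R^m$ and $g=f-f_0-v$. With $u$ from (3.1) or (3.2),*

$$\int\chi\Phi_fg\,d\rho_X\le\mathscr S_1+\mathscr S_2+\mathscr S_3+\mathscr P,\tag{3.4}$$

*where*

$$\mathscr S_1=\mathbb E_m[\xi\chi g],\qquad\mathscr S_2=\mathbb E_m[(u-\xi)\chi g]+\int\chi\Phi_fg\,d\rho_X.$$

*In Cases 1–4,*

$$\mathscr S_3=\mathbb E_m\big[u\big(T_\chi(f-f_a)-\chi g\big)\big],\qquad\mathscr P=\lambda\sum_j\chi_j(|a_j|-|a_j^{\mathbf z}|).$$

*In Case 5, $\mathscr S_3=0$ and $\mathscr P=\gamma(\|f_0+v\|_\sigma^2-\|f\|_\sigma^2)$.*

*Proof.* In Cases 1–4, (3.1) gives $\mathbb E_m[uT_\chi(f-f_a)]\ge-\mathscr P$. In Case 5, (3.2) gives $\mathbb E_m[ug]=2\gamma\langle f,g\rangle_\sigma\ge-\mathscr P$. In both inequalities the left side equals $\mathscr S_1+\mathscr S_2+\mathscr S_3-\int\chi\Phi_fg\,d\rho_X$. □

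The left side of (3.4) controls the Huber-type function $H(t)=\min\{t^2,|t|\}$. There is a constant $c_1>0$ such that, wherever $|v|$ is below a small constant,

$$\Phi_fg\ge c_1H(g)+\varphi_0vg-C(b^2+v^2|g|).\tag{3.5}$$

To see this, write $\Phi_f=[F(v+b+g|x)-F(v|x)]+[F(v|x)-\tau]$. The second bracket is $\varphi_0v+O(v^2)$. If $|g|\ge2|b|$, the first bracket has the sign of $g$ and modulus at least $c\min\{|g|,1\}$, because $\varphi$ is bounded below near $0$. If $|g|<2|b|$, then both $H(g)$ and the product of the first bracket with $g$ are $O(b^2)$.

## 4 Concentration Estimates

We first show that $\mathscr S_2$, $\mathscr S_3$ and $\mathscr P$ are smaller than the main terms by a power of $m$. Logarithmic losses are harmless in those estimates. Only $\mathscr S_1$ has to be evaluated precisely.

### 4.1 Local estimates

Let $r=\sigma\sqrt{\log m}$. The Voronoi cells in $X$ of a maximal $r$-separated subset of $X$ will be called *cells*. Each cell $Q$ is convex and has diameter at most $2r$. Since $X$ is a convex body, each also contains a ball of radius $cr$. Hence $N|Q|\asymp(\log m)^n$. We write $\|\cdot\|_Q$ for the supremum norm on $Q$. All bounds below are uniform in $Q$.

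Let $\mathscr F=\{f\in\mathscr H_\sigma:\|f\|_\sigma\le m^A\}$. Comparison with the zero function bounds $\lambda\|a^{\mathbf z}\|_1$ and $\gamma\|\tilde f_{\mathbf z}\|_\sigma^2$ by $\max_i|y_i|$. This maximum is at most $m^{2/c_0}$ with probability $1-O(1/m)$. Also $\|f_a\|_\sigma\le\|a\|_1$. We can therefore fix $A$ so that, on the events considered, all elements of $\mathscr H_\sigma$ used below lie in $\mathscr F$ and all coefficient vectors have ℓ₁ norm at most $m^A$.

The next three lemmas are proved in the Appendix.

**Lemma 3.** *There is $k\asymp\log m$ such that, on each cell, every $f\in\mathscr F$ is within $m^{-10}$ of a polynomial of degree at most $k$, and*

$$|Q|H(\|f\|_Q)\prec\int_QH(f)\,dx+|Q|m^{-10}.\tag{4.1}$$

*If $\chi$ is a cut-off and $\|a\|_1\le m^A$, then*

$$\|T_\chi f_a-\chi f_a\|_Q\prec\sigma\|f_a\|_Q+m^{-10},\tag{4.2}$$

*and $T_\chi f_a$ is negligible in $L^1\cap L^\infty$ outside $\operatorname{supp}\chi$.*

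The main term in (4.2) involves the size of the function and not the size of its coefficients, which can be far larger.

For $f\in\mathscr F$ and a compact set $E\subset U$, define

$$t_Q=\|f-f_0\|_Q+\Big(\frac1{|Q|}\int_Qb^2\Big)^{1/2}+\delta,\qquad\mathscr D(E)=\sum_{Q\cap E\ne\emptyset}|Q|H(t_Q).$$

Since $t_Q\ge\delta$, we have $\delta t_Q\le H(t_Q)$ and $\mathscr D(E)\ge|E|\delta^2$.

**Lemma 4.** *Fix a cut-off $\chi$. With probability $1-O(1/m)$ the following statements hold.*

*(i) Each cell contains at most $Cm|Q|$ sample points. No $f\in\mathscr F$ satisfies $f(x_i)=y_i$ at more than $CN|Q|$ of them.*

*(ii) For every $\mu\in L^1(X)$ with $\|\mu\|_1\le\kappa m^A$, there is $a\in\mathbb R^m$ with $\kappa\|a\|_1\le2\|\mu\|_1$ and $\|f_a-G*\mu\|_\infty\le3m^{-10}$. In every cell on which $\mu$ lies between two given positive constants, the $a_j$ can be taken nonnegative.*

*(iii) For all cells $Q$, all $f\in\mathscr F$, all scores $u$ for $f$, and all polynomials $P$ of degree at most $2k$ with $\|P\|_Q\le t_Q$,*

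$$|\mathbb E_m[\xi P\mathbf 1_Q]|\prec\delta|Q|t_Q,\tag{4.3}$$

$$\Big|\mathbb E_m[(u-\xi)P\mathbf 1_Q]+\int_Q\Phi_fP\,d\rho_X\Big|\prec\delta^{1/2}|Q|H(t_Q),\tag{4.4}$$

$$\big|\mathbb E_m\big[\xi\chi\big(\Phi_f-\Phi_{f_0}-\varphi_0(f-f_0)\big)\mathbf 1_Q\big]\big|\prec\delta^{1/2}|Q|H(t_Q).\tag{4.5}$$

Only (4.5) depends on $\chi$. For a bounded deterministic weight $w$ on $X$ and a real even $\Psi\in L^2(\mathbb R^n)$, define the filtered noise

$$Z[w,\Psi]=\frac1m\sum_{i=1}^m\xi_iw(x_i)\Psi_h(\cdot-x_i).$$

**Lemma 5.** *(i) $\mathbb E\|Z[w,\Psi]\|_2^2=\tau(1-\tau)\delta^2\|w\|_{L^2_{\rho_X}}^2\|\Psi\|_2^2$.*

*(ii) For fixed $\Psi$ and fixed continuous $w$, $\mathbb E\|Z[w,\Psi]-wZ[1,\Psi]\|_{L^2(X)}^2=o(\delta^2)$. The bound is $O(h^2\delta^2)$ if $w$ is Lipschitz and $\Psi$ is a Schwartz function.*

*(iii) For fixed $\Psi$ and fixed continuous $w$, in probability,*

$$\delta^{-2}\int_XwZ[1,\Psi]^2dx\to\tau(1-\tau)\|\Psi\|_2^2\int_Xwp\,dx.$$

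*(iv) Let $w,\Psi$ depend on $m$, with $|w|\le C$ and every Schwartz seminorm of $\Psi$ being $\prec1$. Then $\|Z[w,\Psi]\|_\infty\prec\delta$ with probability $1-O(1/m)$. Moreover $Z[w,\Psi]$ is negligible in $L^1\cap L^\infty$ at distance at least $\sqrt\sigma$ from $\operatorname{supp}w$.*

We now choose $v$ and $a$ in Proposition 3. Fix $\eta\in(0,1)$. Take real even functions $\Psi^\pm$ with $\widehat{\Psi^\pm}\in C_c^\infty$ and $\|\Psi^\pm-\Psi^\theta\|_2\le\eta$, such that

- $\widehat{\Psi^-}$ is supported in the open ball $\{|\omega|^2<2\theta\}$;
- $\widehat{\Psi^+}=1$ on $\{|\omega|^2\le2\theta'\}$ for some $\theta'>\theta$.

Take a continuous $q$, compactly supported in the interior of $X$, with $\|q-1/(p\varphi_0)\|_{L^2(X)}\le\eta$. We use either $v=0$ or

$$v=v_\eta:=Z[q,\Psi^-].$$

By (3.3), $v_\eta=G*\mu_v$ with $\mu_v=Z[q,\widetilde\Psi]$, where $\widetilde\Psi$ has Fourier transform $m^{|\omega|^2/2}\widehat{\Psi^-}(\omega)$. Lemma 5(iv), applied after normalizing $\widetilde\Psi$, shows that with probability $1-O(1/m)$,

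$$\|v\|_\infty\prec\delta,\qquad\|\mu_v\|_\infty\le\delta m^{\theta-c},\qquad\mu_v\text{ is negligible outside }X.\tag{4.6}$$

For $v=0$ put $\mu_v=0$.

In Cases 1, 2 and 4, let $a$ be given by Lemma 4(ii) for $\mu_0+\mu_v\mathbf 1_X$. In Case 3, let $a=a'+a''$, where $a'$ corresponds to $\mu_0'+\mu_v\mathbf 1_X$ and $a''$ to $\mu_0''$. In that case $\|\mu_v\|_\infty\to0$, so we can take $a_j'\ge0$ in all cells contained in $U$. In all four cases,

$$\|f-f_a-g\|_\infty=O(m^{-10}),\qquad\kappa\|a\|_1+\|\mu_0\|_1+\|\mu_v\|_1\prec\delta m^\theta.\tag{4.7}$$

We work on the intersection of the events above, which has probability $1-O(1/m)$. From here on, $t_Q$ and $\mathscr D$ refer to the estimator $f$. They do not depend on $v$.

### 4.2 Bounding $\mathscr S_2$, $\mathscr S_3$ and $\mathscr P$

**Proposition 4.** *For every cut-off $\chi$ and both choices of $v$, each of $|\mathscr S_2|$, $|\mathscr S_3|$ and $\mathscr P$ is at most $m^{-c}\mathscr D(\operatorname{supp}\chi)$.*

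*Proof.* Write $\mathscr D=\mathscr D(\operatorname{supp}\chi)\ge c\delta^2$. Errors of order $m^{-10}$ can be absorbed, so only cells meeting $\operatorname{supp}\chi$ matter. By (4.6), $\|g\|_Q\prec t_Q$. Replace $\chi$ by a Taylor polynomial of large fixed degree. Then Lemma 3 shows that on each cell both $\chi g$ and $T_\chi(f-f_a)$ are within $O(m^{-10})$ of polynomials of degree at most $2k$. Summing (4.4) gives $|\mathscr S_2|\prec\delta^{1/2}\mathscr D$.

We have $\int_Q|\Phi_f|\,dx\le C|Q|\min\{1,t_Q\}$. Together with (4.3) and (4.4), this gives

$$|\mathbb E_m[uP\mathbf 1_Q]|\prec|Q|H(t_Q)\qquad\text{whenever }\|P\|_Q\le t_Q.$$

By (4.2) and (4.7), the function multiplying $u$ in $\mathscr S_3$ has norm $\prec\sigma t_Q$ on $Q$. Hence $|\mathscr S_3|\prec\sigma\mathscr D$.

In Cases 1, 2 and 4, Lemma 2, (4.6) and (3.3) give $\mathscr P\le\lambda\|a\|_1\le\delta^2m^{-c}$. In Case 5 the same bound follows from Lemma 2 and the identity $\gamma\|v\|_\sigma^2=(\gamma/\kappa)\int v\mu_v$.

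In Case 3 the penalty itself is not small, but it is almost linear. Where $\chi_j\ne0$ we have $|a_j|\le a_j+2|a_j''|$. Thus

$$\mathscr P\le\lambda\sum_j\chi_j(a_j-a_j^{\mathbf z})+2\lambda\|a''\|_1=\frac\lambda\kappa\int_{\mathbb R^n}T_\chi(f_a-f)\,dx+2\lambda\|a''\|_1.$$

By Lemma 3 the integral is $\prec\sum|Q|t_Q\le\mathscr D/\delta$, so the first term is $\prec m^{-\theta_0}\mathscr D$. The second is at most $\delta^2m^{-c}$ by Lemma 2. □

**Proposition 5.** *For every compact $E\subset U$ we have $\mathscr D(E)\prec\delta^2$. Moreover,*

$$\kappa\sum_{x_j\in E}|a_j^{\mathbf z}|\prec\delta m^\theta\quad\text{in Cases 1–4},\qquad\gamma\|f\|_\sigma^2\prec\delta^2\quad\text{in Case 5}.\tag{4.8}$$

*Proof.* Take $v=0$ and a cut-off equal to $1$ near $E$. Let $E'=X\cap\operatorname{supp}\chi$. By (4.3), the inequality $t\le H(t)^{1/2}+H(t)$ and Cauchy–Schwarz,

$$|\mathscr S_1|\prec\delta\mathscr D(E')^{1/2}+\delta\mathscr D(E').$$

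By (4.1), $\mathscr D(E)\prec\delta^2+\int\chi H(f-f_0)\,dx$. Now (3.4), (3.5) and Proposition 4 yield

$$\mathscr D(E)\prec\delta^2+\delta\mathscr D(E')^{1/2}+m^{-c}\mathscr D(E'),$$

where $c$ does not depend on $E$.

Suppose that $\mathscr D\prec\delta^2m^t$ on every compact subset of $U$, for some $t>0$. The last inequality then gives the same statement with $t$ replaced by $\max\{t/2,t-c\}$. The statement holds for some finite $t$ because $f\in\mathscr F$. By iteration it holds for every $t>0$, which proves the first claim.

Returning to (3.4) and (3.5), we now find $-\mathscr P\prec\delta^2$. Combined with (3.3), (4.7) and Lemma 2, this gives (4.8). □

In particular, $\int_EH(g)\,dx\prec\delta^2$ for both choices of $v$. We will use this together with the elementary inequality

$$\Big|\int_EgY\,dx\Big|\le\Big(\int_EH(g)\Big)^{1/2}\|Y\|_{L^2(E)}+\|Y\|_{L^\infty(E)}\int_EH(g).\tag{4.9}$$

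### 4.3 Bounding $\mathscr S_1$

The bound (4.8) prevents the estimator from correlating with noise above the cut-off frequency.

**Proposition 6.** *In Cases 1–3, let $w\in C_c(U)$ and let $E\subset U$ be a compact neighbourhood of $\operatorname{supp}w$. In Cases 4 and 5, let $w\equiv1$ and $E=X$. Then, for both choices of $v$,*

$$\mathbb E_m[\xi wg]=\int_Eg\,Z[w,\Psi^+]\,dx+o_P(\delta^2).$$

*Proof.* In Cases 4 and 5, first replace $w$ by the indicator of the union of the cells at distance at least $\sqrt\sigma$ from $\partial X$. The discarded cells have total volume $O(\sqrt\sigma)$. By (4.3) and Proposition 5, the left side changes by $\prec\delta^2(\sigma^{1/4}+\delta)$. By Lemma 5(i), (iv) and (4.9), the right side changes by $o_P(\delta^2)$. So in every case we may assume that $\operatorname{supp}w$ is at distance at least $\sqrt\sigma$ from $\mathbb R^n\setminus E$.

Since $\Psi^+$ is even,

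$$\mathbb E_m[\xi w\,(g*\Psi_h^+)]=\int_{\mathbb R^n}g\,Z[w,\Psi^+]\,dx.$$

The integral outside $E$ is negligible, by Lemma 5(iv) and $|g|\le m^A$. It remains to bound $\Delta=\mathbb E_m[\xi w\,(g-g*\Psi_h^+)]$. Define $\Theta$ by

$$\hat\Theta(\omega)=m^{-|\omega|^2/2}\big(1-\widehat{\Psi^+}(\omega)\big).$$

Then $\Theta_h=G-G*\Psi_h^+$, and every Schwartz seminorm of $\Theta$ is $\prec m^{-\theta'}$.

In Cases 1–4, $g=G*\mu$ for a measure $\mu$ of polynomially bounded mass. By (4.7) and (4.8), $|\mu|(E)\prec\delta m^\theta$. Lemma 5(iv) gives, with probability tending to one,

$$|\Delta|=\Big|\int Z[w,\Theta]\,d\mu\Big|\prec\delta^2m^{\theta-\theta'}.$$

In Case 5, $\Delta=\langle g,\kappa Z[w,\Theta]\rangle_\sigma$. Here

$$\|g\|_\sigma^2\prec\frac{\delta^2}\gamma\prec\delta^2Nm^\theta,\qquad\mathbb E\|\kappa Z[w,\Theta]\|_\sigma^2\le\frac Cm\|\kappa\Theta_h\|_\sigma^2\prec m^{-1-\theta'}.$$

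The product of these bounds is $\delta^4m^{\theta-\theta'}$. Since $\theta'>\theta$, we have $\Delta=o_P(\delta^2)$ in every case. □

### 4.4 Proofs of main results

For random variables depending on $m$ and $\eta$, write $V=o_*(t_m)$ if

$$\lim_{\eta\to0}\limsup_{m\to\infty}\operatorname{Prob}\{|V|>\epsilon t_m\}=0\quad\text{for every }\epsilon>0.$$

When $V$ does not depend on $\eta$, this means $V=o_P(t_m)$. Put $Z_\theta=Z[1,\Psi^\theta]$ and $v_*=Z_\theta/(p\varphi_0)$. Lemma 5(i) and (ii) give, for continuous $w$,

$$\|v_\eta-v_*\|_{L^2(X)}=o_*(\delta),\qquad\|Z[w,\Psi^+]-wZ_\theta\|_{L^2(X)}=o_*(\delta),\qquad\|Z_\theta\|_2=O_P(\delta).\tag{4.10}$$

**Proposition 7.** *In all five cases, for every compact $E\subset U$,*

$$\int_EH(f-f_0-v_\eta)\,dx=o_*(\delta^2).$$

*Proof.* Take $v=v_\eta$ and a cut-off equal to $1$ on $E$. Apply Proposition 6 with $w=\chi$. The difference $Z[\chi,\Psi^+]-\chi Z[1,\Psi^+]$ has $L^2(X)$ norm $O_P(h\delta)$ and supremum norm $\prec\delta$. So (4.9) gives

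$$\mathscr S_1=\int_X\chi g\,Z[1,\Psi^+]\,dx+o_P(\delta^2).$$

By Propositions 4 and 5, the other terms on the right of (3.4) are at most $o(\delta^2)$. We also have $\int_X\chi b^2=o(\delta^2)$ and $\int_X\chi v^2|g|\prec\delta^3$. Hence (3.5) yields

$$c_1\int\chi H(g)\,d\rho_X\le\int_X\chi gY\,dx+o_P(\delta^2),\qquad Y=Z[1,\Psi^+]-p\varphi_0v_\eta.$$

With probability tending to one, $\|Y\|_{L^\infty(X)}\prec\delta$. On that event $gY\le\frac12c_1pH(g)+CY^2$ pointwise, with $C$ independent of $\eta$. Therefore

$$\int\chi H(g)\,d\rho_X\le C\|Y\|_{L^2(X)}^2+o_P(\delta^2).$$

The right side is $o_*(\delta^2)$ by (4.10). □

*Proof of Theorem 1.* Uniqueness and the equality $|S|=|I|$ follow from Lemma 1. By Lemma 4(i), $|I|\le CN$ with probability $1-O(1/m)$.

*Step 1: reduction to a correlation.* Consider one of Cases 1–3, with a cut-off $\chi$. Lemma 4(i) and Proposition 5 give

$$\sum_i\chi_i^2\Phi_f(x_i)^2\le C\sum_i\chi_i^2b(x_i)^2+Cm\mathscr D(\operatorname{supp}\chi),\qquad m\mathscr D(\operatorname{supp}\chi)\prec N.$$

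The first sum on the right has mean $o(N)$. Since $|D_i|\le2$, the exceptional event contributes only $O(1)$ to $\mathbb E\sum_i\chi_i^2D_i^2$. Thus, by Proposition 2,

$$\mathbb E\Big(\sum_i\chi_iD_i\Big)^2=\mathbb E\sum_i\chi_i^2D_i^2\prec N.$$

For $i\in I$ we have $\zeta_i-\tau=\Phi_f(x_i)$. Also $\Lambda$ is Lipschitz and $\Lambda(\tau)=\tau(1-\tau)$. Using Lemma 4(i) in each cell meeting $\operatorname{supp}\chi$,

$$\sum_{i\in I}\chi_i|\Lambda(\zeta_i)-\tau(1-\tau)|\le CN\sum_Q|Q|\min\{1,t_Q\}+C|I|^{1/2}\Big(\sum_i\chi_i^2b(x_i)^2\Big)^{1/2}.$$

The first term is $\prec N\delta$ and the second is $o_P(N)$. Consequently

$$\tau(1-\tau)\sum_{i\in I}\chi_i=m\,\mathbb E_m[\xi\chi\Phi_f]+o_P(N).\tag{4.11}$$

*Step 2: evaluation of the correlation.* The variable $\mathbb E_m[\xi\chi\Phi_{f_0}]$ is centred and has variance $o(\delta^2/m)$, so it is $o_P(\delta^2)$. Apply (4.5), and then Proposition 6 with $v=0$ and $w=\chi\varphi_0$. This gives

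$$\mathbb E_m[\xi\chi\Phi_f]=\int_E(f-f_0)\,Z[\chi\varphi_0,\Psi^+]\,dx+o_P(\delta^2).$$

By Proposition 7 and (4.9), replacing $f-f_0$ by $v_\eta$ changes the integral by $o_*(\delta^2)$. By (4.10), the resulting integral is $\int\chi Z_\theta^2/p\,dx+o_*(\delta^2)$. Now Lemma 5(iii) and (4.11) give

$$\frac1N\sum_{i\in I}\chi(x_i)\to W(\theta)\int\chi\,dx\quad\text{in probability}.\tag{4.12}$$

*Step 3: the law for $I$.* The balls of Cases 1–3 cover $X$ except for a closed set of volume zero, and $\theta(x)=\theta$ on each of them. By Lemma 4(i), the number of interpolated points in a sufficiently small neighbourhood of the exceptional set is an arbitrarily small multiple of $N$. Away from that neighbourhood, use (4.12), a finite smooth partition of unity, and uniform approximation by smooth functions. This proves (2.2) for $I$.

*Step 4: transfer to $S$.* Let $E\subset X$ be closed and let $\epsilon>0$. Put

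$$I'=\{i\in I:x_i\in E\},\qquad S'=\{j\in S:\operatorname{dist}(x_j,E)\le\epsilon\}.$$

We claim that $|I'|\le|S'|+\epsilon N$ with probability tending to one.

Fix a large $R$ and condition on $\mathbf x$. The centres outside $S'$ contribute at most $m^A\exp(-\epsilon^2/2\sigma^2)\le m^{-R}$ to $f_{\mathbf z}$ on $E$. Round the coefficients indexed by $S'$ to multiples of $m^{-R-1}$. Then $(y_i)_{i\in I'}$ is within $2m^{-R}$, in each coordinate, of one of at most $(3m^{A+R+1})^{|S'|}$ vectors. These vectors are determined by $\mathbf x$, $I'$ and $S'$.

For fixed index sets of size at most $CN$ with $|I'|>|S'|+\epsilon N$, this event has probability at most

$$(3m^{A+R+1})^{|S'|}(4C_0m^{-R})^{|I'|}\le m^{C'N-R\epsilon N},$$

where $C'$ does not depend on $R$. There are at most $(m+1)^{2CN}$ pairs of index sets. Taking $R$ large proves the claim.

Now partition $X$ by a fixed grid of cubes, and apply the claim to slightly shrunken cubes. By Step 3, each piece $X_l$ of the partition contains at least $N\int_{X_l}W(\theta(x))\,dx-o_P(N)$ centres. These lower bounds add up to $|I|-o_P(N)=|S|-o_P(N)$, so each of them is an asymptotic equality. The grid is arbitrary, and (2.2) follows. □

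*Proof of Theorem 2.* Use Cases 4 and 5 with $v=v_\eta$. With probability tending to one, $|f_\rho+v_\eta|\le B$ on $X$. On that event

$$|\pi_B(f)-f_\rho-v_\eta|^2\le\min\{|g+b|,2B\}^2\le C\big(H(g)+b^2\big).$$

Proposition 7, Lemma 2 and (4.10) give $\|\pi_B(f)-f_\rho-v_*\|_{L^2(X)}=o_*(\delta)$. This norm does not depend on $\eta$, which proves (2.3). The first limit in (2.4) follows from Lemma 5(iii).

For the second limit, note that

$$\mathcal R(f_\rho+w)=\int_X\int_0^{w(x)}(F(t|x)-\tau)\,dt\,d\rho_X.$$

Hence $|\mathcal R(f_\rho+w)-\mathcal R(f_\rho+w')|\le C\|w-w'\|(\|w\|+\|w'\|)$, with norms in $L^2(X)$. Since $\|v_\eta\|_\infty\to0$ in probability,

$$\mathcal R(\pi_B(f))=\frac12\int\varphi_0v_*^2\,d\rho_X+o_*(\delta^2),$$

and Lemma 5(iii) applies again. The limit of the ratio follows from (2.3) and (2.4).

Finally, let $\tilde I$ index the observations interpolated by $\tilde f_{\mathbf z}$. Outside $\tilde I$ we have $u_i\in\{\tau,\tau-1\}$. If $u_i=0$ for some $i\in\tilde I$, then by (3.2) the vector $(y_l)_{l\in\tilde I}$ lies in one of finitely many proper affine subspaces determined by $\mathbf x$. This has probability zero. □

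*Proof of Proposition 1.* Assumption (A2) holds with $\varphi_0^{-2}=2\pi\varsigma^2$. Both tunings satisfy (2.1) and $\beta>\frac{3-n\alpha}2>1$. Apply Theorems 1 and 2. □

## 5 Conclusion

We have found the asymptotic number and distribution of the centres selected by (1.1). For small $\lambda$ we have also shown that they reproduce the dense RKHS estimator to first order. This gives asymptotic proofs of both effects seen in the experiments of [15]. Three questions remain open.

- What are the second-order term and the fluctuations of $|S|$? Proposition 2 reduces this to a finer analysis of the correlation in (4.11).
- What replaces Theorem 1 under oversmoothing, or when $n\alpha<\beta\le\frac{1+n\alpha}2$? The bias can then exceed $\delta$, and Lemma 2 is no longer available.
- What is the distribution of the centres when $\sigma$ is fixed? The localization (4.2) gains a factor $\sigma$ and gives nothing in that case.

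## 6 Appendix

*Proof of Lemma 1.* Let $\mathbb K$ be the kernel matrix. Its square minors are analytic in $\mathbf x$. They are nonzero at distinct collinear points, because the Gaussian kernel on a line is strictly totally positive [7]. So for almost every $\mathbf x$ all square minors are nonzero.

Suppose that some solution has $|S|>|I|$, and choose $S_1\subset S$ with $|S_1|=|I|+1$. By (3.1), the vector with entries

$$w_j=\pm m\lambda-\sum_{i\notin I}u_i\mathbb K_{ji},\qquad j\in S_1,$$

lies in the range of $\mathbb K_{S_1,I}$. Here $u_i\in\{\tau,\tau-1\}$. Thus $\det[\mathbb K_{S_1,I},w]=0$. There are finitely many determinants of this form, each analytic in $\mathbf x$ and independent of $\mathbf y$. We show that none vanishes identically.

Choose $j_0\in S_1\setminus I$ and let $S_2=S_1\setminus\{j_0\}$. Fix the other points at distinct positions on a line, and let $t=x_{j_0}$ move on that line. By the Schur complement formula, the determinant is a nonzero multiple of

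$$c_*+\sum_{i\ne j_0}c_iK^\sigma(t,x_i)+u_{j_0}R(t),\qquad R(t)=\sum_{i\in I,\,j\in S_2}K^\sigma(t,x_i)(\mathbb K_{S_2,I}^{-1})_{ij}K^\sigma(x_j,t),$$

for some real constants $c_*,c_i$. The three terms are real exponential sums multiplied by $1$, $\exp(-t^2/2\sigma^2)$ and $\exp(-t^2/\sigma^2)$ respectively. Letting $t\to\infty$ shows that their sum vanishes identically only if each term does. If $I\ne\emptyset$, then $R(x_j)=1$ for $j\in S_2$, so the third term is nonzero. If $I=\emptyset$, then $c_i=-u_i\neq0$, so the second term is nonzero.

Hence, for almost every $\mathbf x$, every solution for every $\mathbf y$ satisfies $|S|\le|I|$, and $\mathbb K_{I,S}$ is injective.

If $a$ and $a'$ are two solutions, each convex summand of the objective is affine on the segment joining them. A coefficient or residual that vanishes at the midpoint therefore vanishes on the whole segment. With $S,I$ taken at the midpoint, $a-a'$ is supported in $S$ and is annihilated by $\mathbb K_{I,S}$. So $a=a'$.

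Uniqueness and local boundedness make $\mathbf y\mapsto a^{\mathbf z}$ continuous. Its value is always given by one of finitely many linear maps, namely $a_S=\mathbb K_{I_1,S}^{-1}\mathbf y_{I_1}$ with $I_1\subset I$ and $|I_1|=|S|$. It is therefore Lipschitz.

If $|I|>|S|$, then $\mathbf y_I$ lies in the range of $\mathbb K_{I,S}$, which is a proper subspace. So $|S|=|I|$ outside finitely many hyperplanes. Near such a point, continuity shows that $S$ can only grow and $I$ can only shrink. Since $|S|\le|I|$, both are constant there, and $a_S^{\mathbf z}=\mathbb K_{I,S}^{-1}\mathbf y_I$. □

*Proof of Lemma 3.* By the reproducing property and Hölder's inequality for Gaussian moments, every $k$-th order derivative of $f$ along unit vectors is bounded by

$$\|f\|_\sigma\,\sigma^{-k}\sqrt{(2k-1)!!}\le\|f\|_\sigma\,\sigma^{-k}k^{k/2}.$$

Let $P$ be the Taylor polynomial of degree $k-1$ at a point of $Q$. For every fixed multi-index $j$, the inequality $k!\ge(k/3)^k$ gives

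$$\|(\sigma\partial)^j(f-P)\|_Q\le m^Ak^{|j|}\Big(6\sqrt{\frac{\log m}k}\Big)^k\le m^{-10},\tag{6.1}$$

provided $k=\lceil C\log m\rceil$ with $C$ large.

Markov's inequality for convex bodies [18] states that $\|\nabla P\|_Q\le4k^2\|P\|_Q/\operatorname{width}(Q)$ for polynomials of degree at most $k$. For cells it gives

$$\|\nabla P\|_Q\le Ck^2r^{-1}\|P\|_Q.\tag{6.2}$$

Shrink $Q$ by a factor $ck^{-2}$ about a maximum point of $|P|$. On the resulting set, whose volume is at least $ck^{-2n}|Q|$, the polynomial has constant sign and $|P|\ge\|P\|_Q/2$. This proves (4.1). Also, (6.1) and (6.2) give

$$\|(\sigma\partial)^jf\|_Q\prec\|f\|_Q+m^{-10}.\tag{6.3}$$

The remaining claims are trivial for $\chi\equiv1$. Otherwise, expand $\chi(x_i)$ about $x$ to a fixed order $\ell$. A polynomial times a Gaussian is a combination of derivatives of that Gaussian. So there are fixed polynomials $P_j$ with

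$$(x_i-x)^jK^\sigma(x,x_i)=\sigma^{|j|}P_j(\sigma\partial_x)K^\sigma(x,x_i).$$

Summing against $a_i$, we obtain

$$T_\chi f_a=\chi f_a+\sum_{1\le|j|<\ell}\frac{\sigma^{|j|}\partial^j\chi}{j!}\,P_j(\sigma\partial)f_a+R_\ell,\qquad\|R_\ell\|_1+\|R_\ell\|_\infty\le C\sigma^\ell m^A.$$

Taking $\ell$ large and applying (6.3) proves (4.2). Outside $\operatorname{supp}\chi$ only $R_\ell$ remains, and $\ell$ is arbitrary. □

*Proof of Lemma 4.* There are at most $m$ cells, so it suffices to obtain failure probability $O(m^{-3})$ in each. By Lemma 3 and a volume argument in the space of polynomials, the restriction of $\mathscr F$ to $Q$ has a uniform $2m^{-10}$-net of cardinality at most $m^{C(\log m)^n}$. The same is true of the polynomials of degree at most $2k$ with $\|P\|_Q\le1$.

(i) The first claim is Chernoff's bound. Suppose some $f\in\mathscr F$ interpolates $l$ observations in $Q$. Then some element of the net is within $2m^{-10}$ of those $l$ responses. Given $\mathbf x$, this has probability at most

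$$m^{C(\log m)^n}\,m^l\,(4C_0m^{-10})^l.$$

For $l=\lceil C'(\log m)^n\rceil$ with $C'$ large, this is at most $m^{-3}$.

(ii) We use the norming set and positive quadrature arguments of [5, 12]. Take a grid of cubes of side $c\,rm^{-\theta_1/n}$. Each such cube inside $X$ has expected occupancy $m^{\theta_1+o(1)}$, so all of them are occupied except with negligible probability. Shrinking $Q$ by the factor $m^{-\theta_1/n}$ about any of its points leaves a set containing such a cube. Hence every point of $Q$ is within $2rm^{-\theta_1/n}$ of a sample point in $Q$.

By (6.2), a polynomial $P$ of degree at most $k$ varies by at most $m^{-c}\|P\|_Q$ over this distance. In particular $\|P\|_Q\le2\max_{x_j\in Q}|P(x_j)|$. The Hahn–Banach theorem then provides coefficients with

$$\kappa\sum_{x_j\in Q}a_jP(x_j)=\int_QP\mu\,dx\quad\text{for all such }P,\qquad\kappa\sum_{x_j\in Q}|a_j|\le2\int_Q|\mu|\,dx.$$

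Now suppose that $c\le\mu\le C$ on $Q$ and that $P\ge0$ at the sample points in $Q$. Then $P\ge-m^{-c}\|P\|_Q$ on $Q$, while $P\ge\|P\|_Q/2$ on a fraction $ck^{-2n}$ of $Q$. So $\int_QP\mu\ge0$. By Farkas' lemma the $a_j$ can be chosen nonnegative, and taking $P=1$ gives the bound on their sum.

By Lemma 3, each function $K^\sigma(x,\cdot)$ is within $m^{-A-10}$ of such a polynomial on $Q$. Summing over cells gives $\|f_a-G*\mu\|_\infty\le3m^{-10}$.

(iii) Consider a uniformly bounded class of functions $V(x,y)$ that is covered by $\exp(m^{o(1)})$ brackets of $L^1(\rho)$ width at most $1/m$. Bernstein's inequality, applied to the endpoints of the brackets, shows that with probability $1-O(m^{-3})$, uniformly over the class,

$$|\mathbb E_mV-\mathbb EV|\prec\sqrt{\mathbb E|V|/m}+1/m.\tag{6.4}$$

We apply this, with $\|P\|_Q\le1$, to the three classes

$$\xi P\mathbf 1_Q,\qquad(u-\xi)P\mathbf 1_Q,\qquad t_Q^{-1}\xi\chi\big(\Phi_f-\Phi_{f_0}-\varphi_0(f-f_0)\big)\mathbf 1_Q.$$

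The nets above provide the brackets. For the second class, if $\|f-f'\|_Q\le2m^{-10}$, then scores for $f$ and $f'$ agree outside $\{|y-f'(x)|\le2m^{-10}\}$, a set of probability $O(m^{-10})$. The third class depends on $f$ with Lipschitz constant $C/\delta$ in the supremum norm. By (A2), its members are bounded by $C\min\{1,|f-f_0|+|b|\}$.

In the first class $\mathbb E|V|\le C|Q|$. In the other two, $\mathbb E|V|\le C|Q|\min\{1,t_Q\}$. Also $1/m\le C\delta^2|Q|$. Multiplying (6.4) by $t_Q$ gives (4.3), and shows that the left sides of (4.4) and (4.5) are

$$\prec\delta|Q|\,t_Q\min\{1,t_Q\}^{1/2}\le\delta^{1/2}|Q|H(t_Q).$$

The last step uses $t_Q\ge\delta$. □

*Proof of Lemma 5.* Part (i) follows from independence and $\|\Psi_h\|_2^2=N\|\Psi\|_2^2$. The expectation in (ii) equals

$$\frac{\tau(1-\tau)}m\int_X\int_X(w(x')-w(x))^2\,\Psi_h(x-x')^2\,dx\,d\rho_X(x').$$

Both claims follow on substituting $x=x'+ht$ and using dominated convergence.

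For (iii), part (i) and density in $L^2$ allow us to assume that $\Psi$ is bounded and compactly supported. The integral equals $m^{-2}\sum_{i,j}\xi_i\xi_jM_{ij}$, where

$$M_{ij}=\int_Xw(x)\Psi_h(x-x_i)\Psi_h(x-x_j)\,dx.$$

The same substitution shows that its mean, divided by $\delta^2$, has the stated limit. We have $|M_{ij}|\le CN$, and $M_{ij}=0$ unless $|x_i-x_j|\le Ch$. So the diagonal part has variance $O(N^2/m^3)$ and the off-diagonal part has variance $O(N/m^2)$. Both are $o(\delta^4)$.

For (iv), at a fixed point the summands of $Z[w,\Psi]$ are centred, have size $\prec\delta^2$, and have total variance $\prec\delta^2$. Apply Bernstein's inequality on a polynomially fine grid in a fixed neighbourhood of $X$. This suffices because the Lipschitz constant of $Z[w,\Psi]$ is polynomially bounded. The decay away from $\operatorname{supp}w$ follows from $|\Psi_h(x)|\prec N(|x|/h)^{-R}$, valid for every $R$, together with $h/\sqrt\sigma\le\sqrt\sigma$. □
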